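# Avoiding Errors Does Not Repay the Redundancy of Short-Window Constraints on Low-Noise DNA Channels with Insertions and Deletions

Claude

*Autonomous unpublished manuscript*

## Abstract

Codes for DNA data storage often forbid error-prone patterns. This costs redundancy, which the avoided errors are meant to repay. We bound the repayment on channels with context-dependent substitutions, insertions and deletions and any fixed number of reads. We assume that, given the input, errors at different positions are independent, have bounded length, and have probability at most $\varepsilon$. Suppose the constraint and the error rates depend on windows of length $\ell$. If $\ell\varepsilon\log(1/\varepsilon)\to0$, then every constraint lowers capacity by at least $1-o(1)$ times its noiseless redundancy, even if that redundancy is far smaller than every power of $\varepsilon$. In the same regime, uniformly random strands beat the standard homopolymer-constrained Markov source by the same margin. The condition on $\ell$ is sharp. On some substitution channels, a run-length limit of order $1/\varepsilon$ costs no capacity at all.

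## 1 Introduction

A DNA storage system writes data into strands over the alphabet $\{A,C,G,T\}$ and recovers it from noisy reads. Error rates depend on the stored sequence, for example on its homopolymers (runs of one nucleotide) and its GC content. A code can respond in two ways:

- **Constrained coding.** Error-prone patterns are never written. Fewer errors occur, but fewer strands are available.
- **Unconstrained coding.** Every strand may be written, and the error-correcting code absorbs the extra errors. The simplest version uses uniformly random strands.

Weindel, Gimpel, Grass and Heckel [WGGH23] compared the two for substitutions. Their numerical evaluation suggests that constraints help only if the excluded patterns are far noisier than the rest. They left insertions and deletions open because the relevant capacities are unknown.

In this paper, we make the comparison at low noise without computing any capacity. Let $\Delta$ be the rate that a constraint costs on a noiseless channel. Let $\ell$ bound both the length of the forbidden patterns and the range of the noise, let $\varepsilon$ bound the error probability in every context, and put $\kappa=\ell\varepsilon\log(1/\varepsilon)$. For the channels of Definition 1 we prove three results.

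1. For small $\kappa$, every constraint lowers capacity by at least $(1-O(\kappa^{1/4}))\Delta$ (Theorem 1). This holds even if the forbidden patterns cause all the errors.
2. For small $\kappa$, uniformly random strands beat the homopolymer-constrained source of [WGGH23] by the same amount (Theorem 2).
3. Neither statement extends to large $\kappa$. On some substitution channels with $\kappa\to\tau$, a run-length limit costs at most $(e^{-\tau}+o(1))\Delta$. On others, a limit of order $1/\varepsilon$ costs nothing (Theorem 3).

The difficulty is that $\Delta$ can be as small as $\exp(-\Theta(\ell))$, far below the error term of any expansion in $\varepsilon$. We therefore compare inputs directly. We plant forbidden patterns at random places in a constrained input and show that each adds almost one nat of information.

Section 2 reviews earlier work. Section 3 treats general constraints, Section 4 homopolymers, and Section 5 GC content. The theorems are proved in the appendices.

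## 2 Related Work

Han and Marcus [HM09] expand the capacity of a fixed finite-type constraint on the binary symmetric channel with error $O(\varepsilon^2\log^2\varepsilon)$. Their constants depend on the constraint. Kanoria and Montanari [KM13] expand the capacity of the binary deletion channel to second order. They also control the run statistics of good inputs up to a power of the deletion probability, and bound from above the loss caused by limiting runs. These estimates are additive. An additive error $\varepsilon^j$ hides the cost of a run-length limit once the limit exceeds about $j\log_q(1/\varepsilon)$, where $q$ is the alphabet size. Our estimates are multiplicative and reach exponentially longer patterns. To our knowledge, they are new even for the i.i.d. deletion channel.

Con and Ribeiro [CR25] extend Dobrushin's coding theorem [Dob67] to context-dependent synchronization errors and several reads. They, and Chen, Milenkovic, Ribeiro and Sima [CMRS26], improve on run-length-limited codes for particular deletion channels. Exact capacities are known for some sticky channels [Kov26, BPCR26]. Weak constraints, which make patterns rare without excluding them, have been studied for flash memory [BS17]. The second part of Theorem 1 covers such constraints.

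Three ingredients of our proofs have precedents. Editing an input and paying for the edits in entropy is used in [KM13]. Lemma 4 is an entropy version of a counting idea of Kalai, Mitzenmacher and Sudan [KMS10]. The induction in Lemma 1 is the one behind the Lovász local lemma.

## 3 Forbidden Words

### 3.1 Notation and preliminaries

Fix an alphabet $\Sigma$ of size $q\ge2$, a number of reads $k$, and a maximum emission length $b$. Constants, including those in $O(\cdot)$, depend only on $q,k,b$. Terms $o(n)$ may depend on the channel and the constraint, but not on the input distribution. Logarithms are natural.

**Definition 1. *The context-dependent channel:*** On input $x\in\Sigma^n$, each position $i$ emits $k$ words of length at most $b$, one per read. An *error* occurs at $i$ if one of them differs from the letter $x_i$. Each read is the concatenation of its words, without separators, and the output $Y$ consists of the $k$ reads. Given $x$, different positions emit independently.

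The channel has *range* $\ell$ if the law of each emission depends only on the input within distance $\ell$. It has *error level* $\varepsilon\in(0,1/3]$ if every error probability is at most $\varepsilon$. We write
$$h=\varepsilon\log(1/\varepsilon),\qquad \kappa=\ell h.$$

An empty word is a deletion, and a word of two or more letters contains an insertion. The $k$ words of one position may be correlated, as they are after a synthesis error.

**Definition 2. *Constrained and unconstrained coding:*** A constraint is a nonempty set $\mathcal F\subset\Sigma^\ell$ of forbidden words. We assume that the set $\mathcal A_n$ of length-$n$ words avoiding $\mathcal F$ is nonempty for all $n$. Its *redundancy* is
$$\Delta=\log q-\lim_{n\to\infty}\tfrac1n\log|\mathcal A_n|.$$
Let $C_n=\max I(X;Y)$ over inputs $X\in\Sigma^n$, and let $C=\limsup C_n/n$. Define $C_{\mathcal F}$ in the same way with $X\in\mathcal A_n$. Let $N_{\mathcal F}(x)$ be the largest number of disjoint occurrences of words of $\mathcal F$ in $x$.

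By Fano's inequality, no reliable constrained code has rate above $C_{\mathcal F}$. For the achievability of $C$, which our proofs do not use, see [CR25].

### 3.2 Achievable code rates

We state the main result here and prove it in Appendix A. Put $\varphi(t)=1-t+t\log t$, with $\varphi(0)=1$.

**Theorem 1. *The cost of a constraint:*** There is a constant $c$ such that the following holds for every channel of range $\ell$ and error level $\varepsilon$ with $\kappa\le1/c$, and every constraint $\mathcal F\subset\Sigma^\ell$.

1. The capacities satisfy
$$C-C_{\mathcal F}\ \ge\ (1-c\kappa^{1/4})\,\Delta .$$
2. Uniformly in $t\in[0,1]$, every input with $\mathbb E N_{\mathcal F}(X)\le t\Delta n$ satisfies
$$C_n-I(X;Y)\ \ge\ \big(\varphi(t)-c(\kappa+\ell\Delta)^{1/3}\big)\Delta n-o(n).$$

The leading constant in part 1 is optimal, since the noiseless channel has $C-C_{\mathcal F}=\Delta$. Part 2 also describes optimal inputs.

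**Corollary 1. *Optimal inputs use every word:*** There is a constant $c'$ with the following property. Suppose the channel has range $\ell$, that $c'\le\ell\le1/(c'h)$, and that $I(X;Y)=C_n-o(n)$. Then for every $w\in\Sigma^\ell$ and all large $n$,
$$q^{-\ell}/c'\ \le\ \mathbb E N_{\{w\}}(X)/n\ \le\ c'q^{-\ell}.$$

*Proof.* By [Lin89], for large $\ell$ the redundancy of forbidding one word of length $\ell$ lies between two positive constant multiples of $q^{-\ell}$. The lower bound therefore follows from part 2 with $t=1/2$. The upper bound is Lemma 3 in Appendix A with $\mathcal B=\{w\}$. ∎

## 4 Homopolymers

Theorem 1 compares optimal codes. We now compare the two simple input distributions of [WGGH23], and then show where both comparisons break down.

### 4.1 Notation and preliminaries

Let $\Delta_m$ and $C^{(m)}$ be the redundancy and capacity when runs have length at most $m$.

**Definition 3. *The two sources:*** The unconstrained source is a uniform word $U\in\Sigma^n$. The $m$-constrained source copies $U$ from left to right. Whenever $U_i$ would complete a run of length $m+1$, it writes a uniformly chosen other letter. We denote $\limsup I(X;Y)/n$ for these sources by $R_u$ and $R_c$.

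### 4.2 Achievable code rates

**Theorem 2. *Randomization beats the constrained source:*** There is a constant $c$ such that, for every channel of range $\ell$ and error level $\varepsilon$ with $\kappa\le1/c$, and every $1\le m<\ell$,
$$R_u-R_c\ \ge\ (1-c\kappa^{1/4})\,\Delta_m .$$

The proof is in Appendix B. When errors depend on run lengths, very long runs need no assumption.

**Corollary 2. *Run-length varying channels:*** Suppose the law of each emission depends only on the letter and the length of its run. Suppose also that the error probability is at most $\varepsilon$ in runs of length at most $\ell$. There is a constant $c$ such that, if $\kappa\le1/c$ and $m<\ell$, both $C-C^{(m)}$ and $R_u-R_c$ are at least
$$(1-c\kappa^{1/4}-c\ell^2q^{m-\ell})\Delta_m.$$

*Proof.* Apply Theorems 1 and 2 to the truncated channel that treats longer runs as if they had length $\ell$. Truncation does not change $C^{(m)}$ or $R_c$. The uniform input has on average $O(\ell q^{-\ell}n)+o(n)$ positions in runs longer than $\ell$. So does an optimal input of the truncated channel, by Lemma 3 applied to the constant words of length $\ell$. By (T3) in Appendix A, truncation changes the rates of these two inputs by $O(\ell^2q^{-\ell})$. Finally, $q^{-m}=O(\Delta_m)$ by (6) in Appendix B. ∎

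### 4.3 Achievable code rates for larger noise per window

Take $q=4$ and one read. As in [WGGH23], a nucleotide in a run of length $r$ is replaced with probability $p_r$ by a uniformly chosen other nucleotide.

**Theorem 3. *Regimes in which avoiding errors pays:***

1. Let $p_r=0$ for $r\le m$ and $p_r=\varepsilon$ for $r>m$. Let $\varepsilon\to0$ with $(m+1)h\to\tau\in(0,\infty)$. Then
$$C-C^{(m)}\le(e^{-\tau}+o(1))\Delta_m.$$
If $\tau>4\log(4/3)$, then $R_c>R_u$ for small $\varepsilon$.
2. Let $p_r=\varepsilon/2$ for $r\le\lceil13/\varepsilon\rceil$ and $p_r=\varepsilon$ otherwise. For all sufficiently small $\varepsilon$ and every $m\ge40/\varepsilon$, we have $C^{(m)}=C$.

The proof is in Appendix C. The channel in part 1 has range $m+1$, so its $\kappa$ tends to $\tau$. Hence the factor $1-o(1)$ in Theorem 1 cannot be guaranteed unless $\kappa\to0$.

## 5 GC-Content

Weindel et al. suggest studying local GC constraints in the limit of long strands. Theorem 1 applies to these directly.

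Take $q=4$ and $0\le\gamma<1/2$. Forbid every word of length $\ell$ whose number $j$ of G and C nucleotides satisfies $|j-\ell/2|>\gamma\ell$, and assume that some word remains allowed. Lemma 1 gives
$$\Delta\ \ge\ \frac{2^{-\ell}}{\ell}\sum_{|j-\ell/2|>\gamma\ell}\binom{\ell}{j}.$$
On a channel of range $\ell$ with small $\kappa$, the constraint costs at least $(1-c\kappa^{1/4})\Delta$. This holds however the error rates, bounded by $\varepsilon$, vary with the local GC content. Combinations of GC, run-length and motif constraints are covered by taking the union of the forbidden sets.

## 6 Conclusion

When a window carries much less than one nat of noise entropy, the errors that a constraint avoids repay almost none of its redundancy. This holds with insertions, deletions and several reads. At about one nat per window, the comparison can reverse.

The results have limits. We have not computed the constants, so the theorems give no numerical verdict on a particular sequencing platform. They concern long strands and conditionally independent errors, and they do not cover strand loss or coverage bias.

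## References

[BPCR26] C. Bouette, S. Pearson, R. Con, J. Ribeiro. Capacity of additive-noise sticky channels. arXiv:2608.01433, 2026.

[BS17] S. Buzaglo, P. H. Siegel. Row-by-row coding schemes for inter-cell interference in flash memory. *IEEE Trans. Commun.*, 2017.

[CMRS26] Y.-P. Chen, O. Milenkovic, J. Ribeiro, J. Sima. Correcting contextual deletions in DNA nanopore readouts. arXiv:2602.05072, 2026.

[CR25] R. Con, J. Ribeiro. Channels with input-correlated synchronization errors. arXiv:2504.14087, 2025.

[Dob67] R. L. Dobrushin. Shannon's theorems for channels with synchronization errors. *Probl. Inf. Transm.*, 1967.

[HM09] G. Han, B. Marcus. Asymptotics of input-constrained binary symmetric channel capacity. *Ann. Appl. Probab.*, 2009.

[KMS10] A. Kalai, M. Mitzenmacher, M. Sudan. Tight asymptotic bounds for the deletion channel with small deletion probabilities. *ISIT*, 2010.

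[KM13] Y. Kanoria, A. Montanari. Optimal coding for the binary deletion channel with small deletion probability. *IEEE Trans. Inf. Theory*, 2013.

[Kov26] M. Kovačević. Exact capacity results for sticky channels. arXiv:2607.28281, 2026.

[Lin89] D. A. Lind. Perturbations of shifts of finite type. *SIAM J. Discrete Math.*, 1989.

[WGGH23] F. Weindel, A. L. Gimpel, R. N. Grass, R. Heckel. Embracing errors is more efficient than avoiding them through constrained coding for DNA data storage. arXiv:2308.05952, 2023.

## Appendix A: Proof of Theorem 1

We treat one read until Section A.4. Throughout, $\kappa$, and hence $\varepsilon$, is below a small constant. Let $U^j$ be a uniform word of length $j$, and let $G(X)=C_n-I(X;Y)$.

### A.1 Tools

To bound a conditional entropy, we assign subprobabilities to the object, using the conditioning and anything already described. We call the expected negative logarithm its *cost*.

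**(T1) Error symbols.** Let $E_i=*$ if position $i$ has no error. Otherwise, let $E_i$ record $X_i$ and its emission. Give $*$ probability $1-\varepsilon$ and split $\varepsilon$ equally among the other values. Then error symbols cost $O(h)$ per position, also for positions chosen according to the input. Since $(Y,E)$ determines $X$,
$$I(X;Y)\ge H(X)-O(hn).\tag{1}$$
The *offset* $\sigma(i)$ is the number of letters emitted before position $i$. Given $Y$, $\sigma(i)$, and the error symbols on an interval around $i$, we can read off the input and all offsets on that interval.

**(T2) Counts.** Let $0<\theta\le1/2$. A list of $R$ nonnegative integers with sum $s$ costs at most $s\log(1/\theta)+2\theta R$, by assigning it probability $\theta^s(1-\theta)^R$. This covers subsets and multisets of size $s$ from $R$ candidates.

**(T3) Sparse changes.** Couple two transmissions so that, given both inputs, each output has its channel law. Suppose the emissions differ at $O(\delta n)+o(n)$ positions on average, where $\delta\le1/2$. Listing the offsets and emissions of these positions converts either output into the other. By (T2), the mutual informations differ by $O(n\delta\log(1/\delta))+o(n)$. The same bound holds for the entropies of two inputs that differ in this many positions.

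**(T4) Patterns.** A *pattern* $e$ on $M$ positions selects $|e|$ of them and an emission for each. It turns a word $z$ into an output $e(z)$. At most $O(M)^J$ patterns have $|e|\le J$. For every input, the errors on an interval form the pattern $e$ with probability at most $\varepsilon^{|e|}$. If $M\varepsilon=O(1)$ and $f\ge0$, then
$$\mathbb E\sum_{|e|\ge1}\varepsilon^{|e|}f(e(U^M))\le O(M\varepsilon)\max_{j\le bM}\mathbb Ef(U^j).\tag{2}$$
Indeed, $e(U^M)$ has a fixed length $j\le M+(b-1)|e|$ and takes each value with probability at most $q^{|e|-M}$. So $\mathbb Ef(e(U^M))\le q^{b|e|}\mathbb Ef(U^j)$, and summing over $e$ gives the factor $(1+O(\varepsilon))^M-1$.

**Lemma 1. *Redundancy and block probability:*** Let $\pi_j$ be the probability that $U^j$ contains a forbidden word. Then $\pi_j\le j\Delta$, and in particular $\Delta\ge q^{-\ell}/\ell$. If $L\ge2\ell$ and $L\Delta\le1/8$, then
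$$\pi_L\ge(1-O(\ell/L+L\Delta))L\Delta.$$

*Proof.* Submultiplicativity of $|\mathcal A_j|$ gives $1-\pi_j\ge e^{-j\Delta}$, which proves the first claim.

Let $a_j$ be the probability that the first forbidden word in a uniform sequence ends at $j$. Dropping the first letter shows that $a_j$ is nonincreasing for $j\ge\ell$. Hence $La_L\le\alpha$, where $\alpha=\pi_LL/(L-\ell)\le1/4$.

Put $u_i=1-\pi_{iL}$. By independence, $a_j\le(1-\pi_{j-L})a_L$ for $j\ge L$, so $u_i-u_{i+1}\le\alpha u_{i-1}$. The number $x=\alpha+4\alpha^2$ satisfies $x(1-x)\ge\alpha$ and $u_1\ge(1-x)u_0$. Induction gives $u_{i+1}\ge(1-x)u_i$ for all $i$. Thus $L\Delta\le-\log(1-x)=\alpha+O(\alpha^2)$. ∎

### A.2 Rewriting an input

Choose intervals separated by at least $2\ell$ positions, using $X$ and possibly independent randomness. Replace the list $V$ of their contents by new contents $Z$ of the same lengths, giving an input $X'$. Let $\Omega$ consist of $X$, the intervals and $Z$.

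A *window* is an interval together with $\ell$ positions on each side. Couple the outputs $Y,Y'$ so that emissions agree outside the windows. Let $S,S'$ list the offsets at which the windows start in the two outputs. Let $D,D'$ list the error symbols inside the windows.

**Lemma 2. *Gain from rewriting:*** If $\bar w$ is the expected total length of the windows, then
$$I(X';Y')-I(X;Y)\ge H(Z\mid Y,S,V)+I(\Omega;S\mid Y)-H(S',V,D,D'\mid Y')-O(h\bar w+\log n).$$

*Proof.* From $(Y',S',V,D,D')$ we recover $(Y,S,Z)$: read $X'$ on each window, put $V$ back, and apply $D$. Windows cut off by an end of the strand cost an extra $O(\log n)$. Hence
$$H(Y')\ge H(Y)+H(S\mid Y)+H(Z\mid Y,S,V)-H(S',V,D,D'\mid Y')-O(\log n).$$
Also, $(\Omega,Y,S,D,D')$ determines $Y'$, so
$$H(Y'\mid X')=H(Y'\mid\Omega)\le H(Y\mid X)+H(S\mid\Omega,Y)+O(h\bar w).$$
Subtracting proves the claim. ∎

**Lemma 3. *Good inputs overuse no set of words:*** Let $M\ge\ell$ with $Mh\le1$, and let $\mathcal B\subset\Sigma^M$. Let $\beta$ be the probability that $U^{4M}$ contains a word of $\mathcal B$. Every input satisfies
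$$\mathbb EN_{\mathcal B}(X)\le G(X)+O(\beta n/M+\log n).$$

*Proof.* Let $\lambda$ be a large constant. Since $N_{\mathcal B}\le n/M$, we may assume $0<\lambda\beta\le1/2$.

Cut $X$ greedily into pieces, each the shortest prefix of the remaining text that ends in a word of $\mathcal B$. There are $N_{\mathcal B}(X)$ pieces. Call a piece *long* if it has at least $4M$ letters. Select the last $2M$ letters of each long piece and the whole of each other piece. Merge adjacent selections into intervals. These are separated by at least $2M$ positions, and each starts at position $1$ or with the selection from a long piece. Fill them with uniform letters. Then $H(Z\mid Y,S,V)$ is $\log q$ times the expected selected length.

Define $a_j$ for $\mathcal B$ as in Lemma 1. Then $\sum_{j\le4M}a_j=\beta$, and monotonicity gives $a_{2M}\le\beta/M$. So a selection $v$ costs at most $|v|\log q+\log(\beta/M)$ if its piece is long, and $|v|\log q+\log\beta$ otherwise.

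The number of pieces costs $O(\log n)$. Their types and $D,D'$ cost $O(1)$ per piece. Describe the offsets of the windows that begin with long pieces by (T2), with $\theta=\lambda\beta/M$ and $R=bn+1$. Each piece now costs at most $|v|\log q-\log\lambda+O(1)$, and the overhead is $O(\lambda\beta n/M+\log n)$. Lemma 2 gives
$$G(X)\ge(\log\lambda-O(1))\,\mathbb EN_{\mathcal B}(X)-O(\lambda\beta n/M+\log n).$$
Choose $\lambda$ so that the first coefficient is at least one. ∎

**Lemma 4. *Inputs of high entropy can be aligned:*** Let $\hat E$ be a conditionally independent copy of $E$ given $(X,Y)$, with offsets $\hat\sigma$. The number $B$ of positions with $\sigma(i)\ne\hat\sigma(i)$ satisfies
$$\mathbb EB=O(n\log q-H(X)+hn).$$

*Proof.* Fix $(E,\hat E)$ and such a position $i$. If $E_i\ne*$, then $X_i$ is known. Otherwise $X_i$ is letter $\sigma(i)+1$ of $Y$, which $\hat E$ attributes to some position $j$. If $\hat E_j\ne*$, then $X_i$ is again known. If $\hat E_j=*$, then $X_i=X_j$, and $j\ne i$ because $\hat\sigma(j)=\sigma(i)$.

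So each of these $B$ letters is known or tied to another letter, which leaves at most $n-B/2$ free letters. Thus $H(X)\le H(E,\hat E)+(n-\mathbb EB/2)\log q$. By (T1), $H(E,\hat E)=O(hn)$. ∎

### A.3 Planting forbidden words

We prove part 2 first. Put
$$\mu=h+\Delta,\qquad\eta=\sqrt{\ell\mu},\qquad L=\lceil\ell/\eta\rceil .$$
We may assume that $\eta$ is small. Then $\ell/L\le\eta$ and $L\mu\le2\eta$. Call a quantity *negligible* if it is $O(\eta\log(1/\eta))\Delta n+o(n)$. Since $\eta\log(1/\eta)=O(\eta^{2/3})$, it suffices to show $G(X)\ge\varphi(t)\Delta n$ up to a negligible term.

We may assume $G(X)\le\Delta n$. By (1) for the uniform input, this gives $H(X)\ge n\log q-O(\mu n)$. We may also assume $\eta\le t\le1-\eta$: a smaller $t$ can be raised to $\eta$, and a larger one has $\varphi(t)\le\eta$.

A *segment* is an input interval $(jL,(j+4)L]$. Let $\mathcal F_J$ be the set of outputs of forbidden words under patterns with at most $J$ errors.

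**Lemma 5. *Noise creates few forbidden words:*** In the transmission of $X$, the following expected counts hold up to $o(n)$.

1. $O(\varepsilon^{-J}\Delta n)$ segments have an output containing a word of $\mathcal F_J$.
2. $O(\eta\Delta n)$ segments have both an error and a forbidden word in their output.
3. $O(\eta\Delta n)$ segments have at least $L$ deletions. This holds for every input.

*Proof.* Let $f_J$ indicate that a word contains a word of $\mathcal F_J$. Such a word of length $j\le16bL$ equals $e(z)$, where $|e|\le J$, $|z|\le j+\ell$, and $z$ contains a forbidden word. Counting the pairs $(z,e)$ with Lemma 1 and (T4) gives
$$\mathbb Ef_J(U^j)\le O(L\Delta)\,O(L)^J\le O(L\Delta)\,\varepsilon^{-J}.$$

For the first count, put $g(z)=\sum_e\varepsilon^{|e|}f_J(e(z))$. For the second, put $g(z)=\sum_{|e|\ge1}\varepsilon^{|e|}f_0(e(z))$. In each case $g(z)$ bounds the probability of the event for a segment with content $z$, and $g$ does not decrease when $z$ is extended.

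At most $4N_{\mathcal B}(X)$ segments have their content in a set $\mathcal B$. Apply Lemma 3 to $\mathcal B=\{z\in\Sigma^{4L}:g(z)>s\}$ and integrate over $s$. The expected count is at most
$$4G(X)\max_{\Sigma^{4L}}g+O(n/L)\,\mathbb Eg(U^{16L})+o(n).$$
In the first case, the maximum is $O(1)$ and, by (2), the mean is $O(L\Delta\varepsilon^{-J})$. In the second, they are $O(L\varepsilon)$ and $O(L\varepsilon\cdot L\Delta)$.

Finally, a segment has at least $L$ deletions with probability at most $(16\varepsilon)^L\le16\varepsilon q^{-\ell}\le16\varepsilon\ell\Delta$. ∎

**The construction.** Let $K=\lfloor(1-t)\Delta n\rfloor$. Independently of $X$, choose $A$ uniformly among the $K$-subsets of $[5L,n-5L]$ whose points are at least $10L$ apart. For each $a\in A$, replace the *block* $[a,a+L)$ by an independent uniform word of length $L$ conditioned to contain a forbidden word.

Given the other points, each point of $A$ is uniform over $(1-O(\eta))n$ positions. Hence $\Pr(a\in A)\le2K/n$, and there are at least $((1-O(\eta))n)^K/K!$ choices of $A$. We now estimate the three terms of Lemma 2. Its error term is negligible.

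**The new contents.** They are independent of $(Y,S,V)$. By Lemma 1, up to a negligible term,
$$H(Z\mid Y,S,V)=K\log(q^L\pi_L)\ge KL\log q+K\log(L\Delta).\tag{3}$$

**The information in the offsets.** Since $(X,E)$ determines $Y$ and is independent of $A$,
$$I(\Omega;S\mid Y)\ge H(A)-H(A\mid S,X,E)-H(S\mid A,X,Y).$$
Given $E$ and its offset, the start of a window is determined by the number of consecutive deletions just before it. This number has mean at most $2\varepsilon$. So (T2) with $\theta=\varepsilon$ gives $H(A\mid S,X,E)=O(hK)$.

For the last term, draw $\hat E$ as in Lemma 4, independently of $A$. Conditioning on $\hat E$ does not change this entropy. On average, $\hat\sigma$ is wrong at the start of $O(\mu K)$ windows. Describe their indices by (T2) with $\theta=\Delta$, and their true offsets with $\theta=\Delta^2$. The cost is $O(\mu\log(1/\Delta))\Delta n$. This is negligible because $\log(1/\Delta)=O(\ell)$.

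By Stirling's formula, up to a negligible term,
$$I(\Omega;S\mid Y)\ge K-K\log((1-t)\Delta).\tag{4}$$

**Finding the blocks in the output.** Call the block at $a$ *clean* if, on $[a-4L,a+4L]$, the transmission of $X'$ has no error and $X$ has no forbidden word. Every forbidden word of $X$ meets a member of a fixed largest disjoint family. So only $O(LN_{\mathcal F}(X))$ values of $a$ violate the second condition. On average $O(\eta K)$ blocks are therefore not clean, and saying which ones has negligible cost.

Mark the first start of a forbidden word in $Y'$. Then repeatedly mark the first such start at least $2L$ letters after the last mark. Around a clean block, $Y'$ copies $X'$, and all forbidden words start in $(a-\ell,a+L)$. The block thus produces exactly one mark. Given that mark, its window has at most $L+\ell$ possible offsets.

The remaining marks are of three kinds.

- *Error-free copies of forbidden words that meet no block.* These are disjoint occurrences in $X$, so there are at most $N_{\mathcal F}(X)$.
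- *Error-free copies that meet a block that is not clean.* There are $O(1)$ per such block.
- *All others.* Assign such a mark to the segment whose first $L$ positions emit its first letter, ignoring $O(1)$ marks at the end of the strand. Each segment receives $O(1)$ marks, and a segment that receives one has an error. Unless it has at least $L$ deletions, its output contains the whole marked word. Only $O(K)$ segments meet a window, and each has an error with probability $O(\eta)$. The other segments emit the same in $Y$ and $Y'$, so Lemma 5 counts them.

On average, at most $(t+O(\eta))\Delta n+o(n)$ marks do not come from clean blocks. Label each mark as coming from a clean block or not, with probabilities $1-t$ and $t$. Up to a negligible term, this costs at most
$$-\big((1-t)\log(1-t)+t\log t\big)\Delta n.$$
Each clean block costs a further $\log(L+\ell)=\log L+O(\eta)$.

Now take a block that is not clean, and suppose its window has $J$ errors, as recorded in $D'$. Within $3bL$ letters after its offset, $Y'$ contains a word of $\mathcal F_J$. Let $\nu_J$ count the offsets with this property. Assigning occurrences to segments as above, Lemma 5 gives
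$$\mathbb E\nu_J=O(L\varepsilon^{-J}\Delta n)+o(n).$$
This also holds if $\mathcal F_J$ contains the empty word, since Lemma 5 then counts every segment.

For each $J$, describe these offsets by (T2) with $\theta_J=\eta\varepsilon^{2J}/L$. Each costs $\log L+\log(1/\eta)+2J\log(1/\varepsilon)$. The overhead $\sum_J2\theta_J\mathbb E\nu_J$ is negligible. So are the sums of the last two terms, because on average there are $O(\eta K)$ such blocks and $O(L\varepsilon K)$ errors in windows.

Offsets are nondecreasing, so these data determine $S'$. The list $V$ costs $KL\log q$, and $D,D'$ have negligible cost. Up to a negligible term,
$$H(S',V,D,D'\mid Y')\le KL\log q+K\log L-\big((1-t)\log(1-t)+t\log t\big)\Delta n.\tag{5}$$

**Completing the proof.** Substitute (3), (4) and (5) into Lemma 2. Up to a negligible term,
$$G(X)\ge I(X';Y')-I(X;Y)\ge(1-t+t\log t)\Delta n.$$
This proves part 2.

For part 1, inequality (1) gives $C-C_{\mathcal F}\ge\Delta-O(h)$, which suffices if $\Delta\ge h\kappa^{-1/4}$. Otherwise $\ell\Delta<\kappa^{3/4}$, and part 2 with $t=0$ applies.

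### A.4 Several reads

Let $S,S'$ list the offsets in all reads. Lemma 2 is unchanged, and Lemma 4 applies to each read. Apply the rest of the argument, including Lemma 5, to the first read. It remains to describe $S'$ in each other read, both in Lemma 3 and in Section A.3.

The first read, its offsets and $D'$ reveal $X'$ on each window. They therefore reveal the word that the window emits in any other read. It suffices to state how many occurrences of this word start before the true offset and not before the previous window's offset.

Condition on $X$, the intervals, the earlier new contents, and all emissions before the window. The window's new content is still uniform on its set $\mathcal Z$ of possible values. Fix a pattern $e$ on the window and a shift $d\ge1$. If the emitted word also occurs $d$ letters earlier, each error-free new letter equals an earlier letter of the read. At most $q^{|e|}$ contents allow this. Summing over $e$, the probability is at most $(1+O(\varepsilon))^{w}/|\mathcal Z|$, where $w$ is the window length. There are at most $bn$ shifts over all windows.

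In Lemma 3, every interval with unknown offset has length at least $2M$, so the probability is $O(q^{-2M})=O(\beta/M)$. Then (T2) with $\theta=1/2$ adds $O(1)$ per piece and $O(\beta n/M)$ in total, which that proof allows.

In Section A.3, $|\mathcal Z|\ge q^{L-\ell}$, so the probability is $O(q^{\ell-L})=O(\eta\Delta)$. Then (T2) with $\theta=\eta$ has negligible cost. ∎

## Appendix B: Proof of Theorem 2

Write $\Delta=\Delta_m$, and let $X$ be the constrained source built from $U$. Let $\mathcal T$ be the set of words $a'a^{m+1}$ with $a'\ne a$. Call $i$ a *trigger* if a word of $\mathcal T$ ends at position $i$ of $U$. This has probability $\rho=(q-1)q^{-m-1}$. Triggers are at least $m+1$ apart, so Lemma 1 gives $(m+1)\rho\le\pi_{2m+2}\le(2m+2)\Delta$. Thus
$$\rho\le2\Delta.\tag{6}$$

We have $H(X)\le n(\log q-\Delta)+o(n)$. If $\Delta\ge\sqrt h$, the theorem follows from (1). Assume $\Delta<\sqrt h$, and call a quantity *small* if it is $O(\kappa+\rho\log(1/\rho))\rho n+o(n)$. By (6), small quantities are $O(\kappa^{1/4})\Delta n+o(n)$.

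**A simpler source.** Identify $\Sigma$ with $\mathbb Z_q$. Let $\omega_1,\omega_2,\dots$ be independent uniform nonzero letters, independent of $U$ and its transmission. Obtain $\tilde X$ from $U$ by adding $\omega_j$ at the $j$th trigger. Call $i$ a *correction* if $X_i\ne U_i$. Couple $X$ and $\tilde X$ to agree wherever a position is both a trigger and a correction.

Corrections are at least $m$ apart, and each ends a constant word of length $m$ in $U$. Suppose $i>2m+2$ is a correction or a trigger, but not both. Then some correction $j$ lies in $[i-m-1,i-1]$. If $j>i-m$, then $i$ must be a trigger, and $X_{i-m-1}=U_j\ne U_{i-m-1}$. So in all cases $i-m$ or $i-m-1$ is a correction.

Hence $U$ has two disjoint constant words of length $m$, one ending there and one ending at $i$. This has probability $O(\rho^2)$. By (T3), replacing $X$ by $\tilde X$ changes the entropy and the mutual information by small amounts.

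Let $Y,\tilde Y$ be the outputs of $U,\tilde X$, with equal emissions farther than $\ell$ from every trigger. It remains to prove that, up to a small term,
$$H(U\mid Y)\le H(\tilde X\mid\tilde Y).\tag{7}$$
We describe $U$ given $(Y,\omega)$. Everything within $5\ell$ of the ends is described directly, at cost $o(n)$.

**From $Y$ to $\tilde Y$.** Give the number of triggers. For each trigger $i$, in order, give:

- the error symbols of $U$ on $[i-4\ell,i+\ell]$;
- the relative positions within distance $\ell$ that have $i$ as nearest trigger (ties go left) and at which either transmission errs, together with their emissions in $\tilde Y$;
- the offset $\sigma(i-m-1)$ in each read of $Y$.

With $(Y,\omega)$, these data determine $\tilde Y$. The first two items cost $O(\kappa\rho n)$.

For the offsets, treat each read separately, using segments with $L=2b\ell$. Let $y$ be a word of length at most $L$, and apply (2) to the function that counts its occurrences. A segment has at least $L$ deletions with probability at most $(16\varepsilon)^L=O(\varepsilon q^{-L})$. So, on average and up to $o(n)$, the read contains $O(nq^{-|y|})$ occurrences of $y$. Only $O(\ell\varepsilon nq^{-|y|})$ of them are not error-free copies of input words.

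The error-free trigger words are found by listing the other occurrences of $\mathcal T$ in the read. By (T2) with $\theta=\varepsilon$, this costs $O(\kappa\rho n)+o(n)$.

The possible outputs $y$ of trigger words with $J\ge1$ errors satisfy $\sum q^{-|y|}\le\rho\,O(\ell)^J\le\rho\varepsilon^{-J}$. They therefore give $O(\varepsilon^{-J}\rho n)+o(n)$ candidate offsets on average. Use (T2) with $\theta=\varepsilon^{2J}$. Trigger words contain $O(\ell\varepsilon\rho n)$ errors on average, so the total cost is again $O(\kappa\rho n)+o(n)$.

**From $\tilde Y$ to $U$.** Describe $\tilde X$ at cost $H(\tilde X\mid\tilde Y)$. Then locate the triggers from left to right. Once the triggers before $i$ are located, undoing their changes gives a word that agrees with $U$ before $i$. The $4\ell$ letters preceding $i$ are known by (T1). So it suffices to state how many positions $j$ between the previous trigger and $i$ are preceded by the same $4\ell$ letters.

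For fixed $j<i$, these two words agree with probability $q^{-4\ell}$. If $i-j>4\ell$, the letters between them are independent of this event. They contain no word of $\mathcal T$ with probability at most $(1-\rho)^{\lfloor(i-j-4\ell)/(m+2)\rfloor}$.

Summing over $j<i$, the stated numbers have expected total $O(n\ell q^{-4\ell}/\rho)$. This is $O(\rho^2n)$ because $\rho\ge q^{-\ell}$. By (T2) with $\theta=\rho$, their cost is small. This proves (7). ∎

## Appendix C: Proof of Theorem 3

Let $H(p)=-(1-p)\log(1-p)-p\log(p/3)$. As $\varepsilon\to0$, we have $H(\varepsilon)\sim h$ and $H(\varepsilon/2)\sim h/2$.

**Part 1.** Put $\ell=m+1$ and $\Delta=\Delta_m$, and let $N$ count disjoint constant words of length $\ell$. Constrained inputs suffer no errors. So $C^{(m)}=\log4-\Delta$, and $R_c$ is the entropy rate of the constrained source. The current run of that source has length $m$ with stationary probability $3\cdot4^{-m}/(1-4^{-m})$. With $\rho=3\cdot4^{-m-1}$, this gives
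$$R_c=\log4-(4\log(4/3)+o(1))\rho.$$
Since $R_c\le C^{(m)}$, we also get $\ell\Delta\to0$.

Under the uniform input, each trigger lies in its own run of at least $\ell$ noisy positions. Hence $R_u\le\log4-(\tau+o(1))\rho$, which proves the comparison of the two sources.

For a general input $X$, the number of noisy positions lies between $\ell N(X)$ and $2\ell N(X)$. Each error increases $N$ by at most one, so $\mathbb EN(Y)\le(1+2\ell\varepsilon)\mathbb EN(X)$. Write $\mathbb EN(Y)=t\Delta n$. Since $\ell\varepsilon\to0$,
$$H(Y\mid X)\ge\ell H(\varepsilon)\,\mathbb EN(X)\ge(\tau-o(1))\,t\Delta n.$$
Apply part 2 of Theorem 1 to the noiseless channel, regarded as having error level $\varepsilon^2$, with input $Y$. This gives
$$H(Y)\le n\log4-(\varphi(\min\{t,1\})-o(1))\Delta n+o(n).$$
The minimum of $\varphi(\min\{t,1\})+\tau t$ over $t\ge0$ is $1-e^{-\tau}$. Therefore $C\le\log4-(1-e^{-\tau}-o(1))\Delta$, as required.

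**Part 2.** Put $r_0=\lceil13/\varepsilon\rceil$, so that $m\ge3r_0+1$. Let $X$ be any input. In each run longer than $m$, keep the first and last $r_0+1$ letters. The remaining *middle* has length at least $r_0$.

Replace each middle letter independently, with probability $(\varepsilon/2)/(1-2\varepsilon/3)$, by a uniform other letter. This replacement followed by substitution at rate $\varepsilon/2$ is exactly substitution at rate $\varepsilon$. Next, *force* the first, the last and every $r_0$th position of each middle, one after another, to differ from both neighbours.

The resulting input $X'$ has no run longer than $m$. Middle positions now have error probability $\varepsilon/2$, and all other error probabilities are unchanged. Let $B$ and $F$ be the expected numbers of middle and forced positions. Then $F\le3B/r_0\le3\varepsilon B/13$.

Given $X$, the outputs $Y$ and $Y'$ can be coupled to agree outside the forced positions. Therefore
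$$H(Y'\mid X)-H(Y'\mid X')\ge B\,(H(\varepsilon)-H(\varepsilon/2))-F\log4.$$

Let $W$ be the channel law and $Q$ the law of $Y$. Changing one output letter changes each of them by a factor of at most $6/\varepsilon$. Using the posterior law of $X$ given $Y$ to describe $X$ given $Y'$, we get
$$I(X;Y')\ge\mathbb E\log\frac{W(Y'\mid X)}{Q(Y')}\ge I(X;Y)-2F\log(6/\varepsilon).$$

Since $I(X';Y')=I(X;Y')+H(Y'\mid X)-H(Y'\mid X')$, the last two displays give
$$I(X';Y')-I(X;Y)\ge\left(\tfrac12-\tfrac6{13}-o(1)\right)hB\ge0$$
for small $\varepsilon$. Every input is thus matched by a constrained one, so $C^{(m)}=C$. ∎
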